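# On Second-Order Sufficiency in Eigenvalue Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of the sum of the $c$ largest eigenvalues of a twice continuously differentiable symmetric matrix function. Shapiro and Fan proved that a stationary point is a local minimizer if a transversality condition holds, the multiplier matrix lies strictly between $0$ and $I$, and the Hessian of the Lagrangian is positive definite on the tangent space to the manifold of constant multiplicity. We give a short proof, which consists in evaluating Ky Fan's inequality at one explicit orthonormal basis. It uses neither a perturbation theorem for eigenvalues or eigenprojections nor nonsmooth calculus. It also yields quadratic growth and, once the Hessian and the tangent space are written explicitly, does not need transversality.

## 1. Introduction

When a sum of the largest eigenvalues of a symmetric matrix is minimized, the solution often lies where several eigenvalues meet. The objective function then need not have a gradient, and the classical second-order test for a minimum does not apply. Shapiro and Fan [14, Theorem 3.1] found a substitute. They restrict the problem to the manifold on which the critical eigenvalue keeps its multiplicity, and show that, under strict complementarity, the second-order sufficient conditions for this smooth problem are also sufficient for the original one. Their proof projects nearby points onto the manifold and controls the generalized gradient along it.

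Several other approaches have since been developed. One is based on second-order regularity and smooth reduction to a cone [1], [2], and relies on differentiability of eigenprojections. For semidefinite constraints, which cover the case of the largest eigenvalue, there are more elementary treatments by Forsgren [5], Jarre [7], Lourenço, Fukuda, and Fukushima [9], and Mehlitz [10]. For sums of eigenvalues, the shortest route known to us goes through second-order epi-derivatives, studied by Torki [15]. The estimate it needs is derived by Mohammadi and Sarabi [11, Proposition 5.3], and by Ding, Sarabi, and Wang [3, Proposition 3.1], from Fan's trace inequality and Torki's expansion [16] of a multiple eigenvalue. These last proofs are the closest to ours. Their main input is that expansion, a perturbation theorem which locates every eigenvalue of a cluster up to a third-order error.

Our purpose is to show that the perturbed eigenvalues and eigenspaces need not be studied at all. A sufficient condition requires only a lower bound for the objective function, and Ky Fan's inequality [4] supplies one for *every* orthonormal basis. The first-order corrections to the unperturbed eigenvectors form a skew-symmetric matrix $K$. Rotating these eigenvectors by $\exp K$ therefore gives an orthonormal basis, and the resulting bound already contains the whole Hessian of the Lagrangian. Two applications of this bound prove the theorem.

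The ingredients are classical. Inserting a first-order corrected eigenvector into a Rayleigh quotient goes back to Hylleraas [6]. The matrix exponential was used by Overton and Womersley [13] to parametrize matrices with a multiple eigenvalue, and the set of multiplier matrices below comes from their paper [12]. The final compactness argument is the usual one of nonlinear programming. Our lower bound is essentially the estimate of [11], specialized to sums of eigenvalues. What we offer is its direct derivation and the resulting proof of the theorem.

Section 2 establishes the bound, and §3 deduces the optimality conditions. The Appendix is not used in these proofs. It only confirms that our explicit formulas are the tangent space and the Hessian that appear in [14].

Let $\mathcal A$ be a twice continuously differentiable mapping from $\mathbb R^m$ into the space $\mathcal S_n$ of real symmetric $n\times n$ matrices. Let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $\mathcal A(x)$, and let $1\le c\le n$ be an integer. The problem is

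$$
\min_{x\in\mathbb R^m} f(x),\qquad f(x)=\sum_{i=1}^c\lambda_i(x). \tag{1.1}
$$

## 2. A lower bound

Fix a point $x^*$ and write $A=\mathcal A(x^*)$ and $\lambda_i=\lambda_i(x^*)$. Let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors. Define $p<c\le q$ by requiring that $\lambda_i=\lambda_c$ exactly for $p<i\le q$, and put $E=[e_{p+1},\dots,e_q]$. Taylor's formula gives

$$
\mathcal A(x^*+y)=A+D+\tfrac12C+o(\|y\|^2), \tag{2.1}
$$

where

$$
D=D(y)=\sum_s y_s\frac{\partial\mathcal A(x^*)}{\partial x_s},\qquad
C=C(y)=\sum_{s,t}y_sy_t\frac{\partial^2\mathcal A(x^*)}{\partial x_s\partial x_t}.
$$

Denote by

$$
R_i=\sum_{k:\ \lambda_k\ne\lambda_i}\frac{e_ke_k^T}{\lambda_i-\lambda_k}
$$

the Moore–Penrose inverse of $\lambda_iI-A$. With each $B\in\mathcal S_{q-p}$ we associate a linear and a quadratic form in $y$:

$$
\ell_B(y)=\sum_{i\le p}e_i^TDe_i+\operatorname{tr}(BE^TDE), \tag{2.2}
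$$

$$
H_B(y)=\sum_{i\le p}e_i^T(C+2DR_iD)e_i+\operatorname{tr}\bigl(BE^T(C+2DR_cD)E\bigr). \tag{2.3}
$$

Finally, with inequalities between matrices understood in the semidefinite sense, let

$$
\mathcal B=\{B\in\mathcal S_{q-p}:\ 0\le B\le I,\ \operatorname{tr}B=c-p\}.
$$

We need two elementary facts. The first is a weighted form of Ky Fan's inequality.

**Lemma 2.1.** *Let $u_1,\dots,u_n$ be an orthonormal basis, and let $w_1,\dots,w_n\in[0,1]$ have sum $c$. Then $f(x)\ge\sum_iw_i\,u_i^T\mathcal A(x)u_i$ for every $x$.*

*Proof.* Let $z_k$ be orthonormal eigenvectors of $\mathcal A(x)$ corresponding to $\lambda_k(x)$. The right-hand side equals $\sum_ka_k\lambda_k(x)$, where the numbers $a_k=\sum_iw_i(u_i^Tz_k)^2$ lie in $[0,1]$ and have sum $c$. Such a combination is largest when $a_1=\dots=a_c=1$. ∎

**Lemma 2.2.** *Let $u=u(y)$ be a unit vector with $u=e_i+R_iDe_i+o(\|y\|)$. Then*

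$$
u^T\mathcal A(x^*+y)u=\lambda_i+e_i^TDe_i+\tfrac12e_i^T(C+2DR_iD)e_i+o(\|y\|^2). \tag{2.4}
$$

*Proof.* Since $(A-\lambda_iI)e_i=0$ and $R_i(A-\lambda_iI)R_i=-R_i$, we have, up to errors $o(\|y\|^2)$,

$$
\begin{aligned}
u^TAu-\lambda_i&=(u-e_i)^T(A-\lambda_iI)(u-e_i)=-e_i^TDR_iDe_i,\\
u^TDu&=e_i^TDe_i+2e_i^TDR_iDe_i,\\
u^TCu&=e_i^TCe_i.
\end{aligned}
$$

Now use (2.1). ∎

It remains to choose vectors of this form that are exactly orthonormal.

**Proposition 2.3.** *For each fixed $B\in\mathcal B$,*

$$
f(x^*+y)\ge f(x^*)+\ell_B(y)+\tfrac12H_B(y)+o(\|y\|^2)\qquad\text{as }y\to0. \tag{2.5}
$$

*Proof.* The forms (2.2) and (2.3) depend on $E$ and $B$ only through $EBE^T$. After an orthogonal change of the basis $e_{p+1},\dots,e_q$ we may therefore assume that $B=\operatorname{diag}(w_{p+1},\dots,w_q)$. Put $w_i=1$ for $i\le p$ and $w_i=0$ for $i>q$. These weights lie in $[0,1]$ and have sum $c$, and $\sum_iw_i\lambda_i=f(x^*)$.

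Define a matrix $K$, linear in $y$, by $Ke_i=R_iDe_i$ for $i=1,\dots,n$. Thus

$$
e_k^TKe_i=\frac{e_k^TDe_i}{\lambda_i-\lambda_k}\ \text{ if }\lambda_k\ne\lambda_i,
\qquad e_k^TKe_i=0\ \text{ otherwise},
$$

so $K$ is skew-symmetric. Hence the vectors

$$
u_i=(\exp K)e_i=e_i+R_iDe_i+O(\|y\|^2)
$$

form an orthonormal basis. Apply Lemma 2.1 to this basis at $x=x^*+y$, and expand each term by (2.4). The result is (2.5). ∎

## 3. Optimality conditions

Consider the linear space

$$
T=\{y\in\mathbb R^m:\ E^TD(y)E\text{ is a multiple of }I\}. \tag{3.1}
$$

The first-order conditions of [14, (3.4)] state that there is a symmetric matrix $B$ such that

$$
\operatorname{tr}B=c-p\qquad\text{and}\qquad \ell_B(y)=0\ \text{ for all }y\in\mathbb R^m. \tag{3.2}
$$

The second-order conditions of [14, (3.13)] are

$$
H_B(y)>0\qquad\text{for all nonzero }y\in T. \tag{3.3}
$$

Indeed, $H_B$ is the Hessian of the Lagrangian as displayed in [14, (3.11)], and under the transversality assumption of that paper $T$ is the tangent space displayed in [14, (2.4)]. Both facts are verified independently in the Appendix. The following result therefore contains [14, Theorem 3.1].

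**Theorem 3.1.** *Let $\mathcal A$ be twice continuously differentiable. Suppose that $B$ satisfies (3.2) and (3.3), and that $B$ and $I-B$ are positive definite. Then there is $\gamma>0$ such that*

$$
f(x)\ge f(x^*)+\gamma\|x-x^*\|^2\qquad\text{for all $x$ near $x^*$}. \tag{3.4}
$$

*In particular, $x^*$ is a strict local minimizer of (1.1).*

*Proof.* If (3.4) fails for every $\gamma>0$, there are nonzero $y_\nu\to0$ with

$$
f(x^*+y_\nu)-f(x^*)\le\|y_\nu\|^2/\nu .
$$

Passing to a subsequence, we may assume that $y_\nu/\|y_\nu\|$ converges to a unit vector $d$. By (2.5), for each fixed $B'\in\mathcal B$,

$$
\ell_{B'}(y_\nu)+\tfrac12H_{B'}(y_\nu)\le o(\|y_\nu\|^2). \tag{3.5}
$$

Dividing by $\|y_\nu\|$ and passing to the limit, we obtain

$$
\ell_{B'}(d)\le0\qquad\text{for all }B'\in\mathcal B. \tag{3.6}
$$

Let $N$ be the traceless part of $E^TD(d)E$. Since $B$ and $I-B$ are positive definite, $B+\varepsilon N\in\mathcal B$ for small $\varepsilon>0$. Then (3.6) and (3.2) give

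$$
0\ge\ell_{B+\varepsilon N}(d)=\varepsilon\operatorname{tr}\bigl(NE^TD(d)E\bigr)=\varepsilon\operatorname{tr}N^2 .
$$

Hence $N=0$, that is, $d\in T$.

Now take $B'=B$ in (3.5), so that the linear term vanishes, and divide by $\|y_\nu\|^2$. In the limit $H_B(d)\le0$, which contradicts (3.3). ∎

Positive definiteness of $B$ and $I-B$ served only to pass from (3.6) to $d\in T$. If this step is omitted, the same argument proves the more general sufficient condition of the type found in [1], [11], where the multiplier may depend on the direction: (3.4) holds provided that for every $d\ne0$ satisfying (3.6) there is $B\in\mathcal B$ with $\ell_B\equiv0$ and $H_B(d)>0$. Note also that the only regularity of $\mathcal A$ used so far is the expansion (2.1) at the single point $x^*$.

## 4. Appendix

Here we check that (3.2) and (3.3) agree with the geometric formulation in [14]. Let $W$ be the set of symmetric matrices whose eigenvalues numbered $p+1,\dots,q$ are equal to each other and distinct from the rest, and let $V=\mathcal A^{-1}(W)$. The smooth problem considered in [14] is to minimize over $V$ the function

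$$
g(x)=\sigma(x)+\frac{c-p}{q-p}\sum_{i=p+1}^q\lambda_i(x),\qquad \sigma(x)=\sum_{i\le p}\lambda_i(x).
$$

Even to define its Lagrangian one needs the following standard fact [8, Chapter II]: the orthogonal projection onto the invariant subspace of a group of eigenvalues, separated from the other eigenvalues, depends smoothly on the symmetric matrix. For $X$ near $A$, let $P(X)$ and $Q(X)$ be these projections for the eigenvalues numbered $1,\dots,p$ and $p+1,\dots,q$, respectively. Put

$$
U(X)=Q(X)E\,\bigl(E^TQ(X)E\bigr)^{-1/2},\qquad \Phi(X)=U(X)^TXU(X).
$$

The columns of $U(X)$ are an orthonormal basis of the range of $Q(X)$, and $U(A)=E$.

Let a dot denote the derivative at $A$ in a direction $D\in\mathcal S_n$. The matrix $E^T\dot U$ is symmetric because $E^TU$ is, and skew-symmetric because $U^TU=I$. Hence $E^T\dot U=0$. These are the properties required of the frame in [14, §3], and we use no others. Differentiating $XU=U\Phi$ gives $(\lambda_cI-A)\dot U=DE-E\dot\Phi$. Multiplying by $E^T$ and by $R_c$, we find

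$$
\dot\Phi=E^TDE,\qquad \dot U=R_cDE. \tag{4.1}
$$

*The tangent space.* Near $A$, the set $W$ is defined by the vanishing of the traceless part of $\Phi$. By (4.1), the differential of this equation maps onto the traceless matrices. So $W$ is a manifold whose tangent space at $A$ consists of those $D$ for which $E^TDE$ is a multiple of $I$. If $\mathcal A$ is transversal to $W$ at $x^*$, the implicit function theorem shows that $V$ is a manifold near $x^*$, with tangent space the preimage of this space under $y\mapsto D(y)$. That preimage is $T$.

*The Lagrangian.* A multiplier for the above equation is a traceless symmetric matrix $Z$. With $B=Z+\frac{c-p}{q-p}I$, the Lagrangian is

$$
L(x)=g(x)+\operatorname{tr}\bigl(Z\,\Phi(\mathcal A(x))\bigr)=\sigma(x)+\operatorname{tr}\bigl(B\,\Phi(\mathcal A(x))\bigr).
$$

We may again take $B$ diagonal. By (4.1), Lemma 2.2 applies to the columns of $U(\mathcal A(x^*+y))$. It shows that the first and second derivatives of $\operatorname{tr}(B\Phi)$ at $x^*$ in the direction $y$ are the trace terms in (2.2) and (2.3).

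Consider next $\sigma=\operatorname{tr}(P\mathcal A)$. Differentiating $P^2=P$ shows that, at every point, a derivative of $P$ has zero diagonal blocks relative to the range and kernel of $P$. Since $\mathcal A$ is block diagonal in this decomposition, $\partial\sigma/\partial x_s=\operatorname{tr}(P\,\partial\mathcal A/\partial x_s)$. The first and second derivatives of $\sigma$ at $x^*$ in the direction $y$ are therefore $\operatorname{tr}(PD)$ and $\operatorname{tr}(PC)+\operatorname{tr}(\dot PD)$. Differentiating $PX=XP$ gives $e_k^T\dot Pe_i=e_k^TDe_i/(\lambda_i-\lambda_k)$ for $i\le p<k$, so

$$
\operatorname{tr}(\dot PD)=2\sum_{i\le p<k}\frac{(e_k^TDe_i)^2}{\lambda_i-\lambda_k}=2\sum_{i\le p}e_i^TDR_iDe_i .
$$

The last equality holds because the terms with both indices at most $p$ cancel in pairs. Altogether,

$$
y^T\nabla L(x^*)=\ell_B(y),\qquad y^T\nabla^2L(x^*)\,y=H_B(y),
$$

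as claimed.
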